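# Posi-modular Systems with Modulotone Requirements without Permutation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a posi-modular function $f$ and a modulotone function $r$ on an $n$-element set $V$, the transversal problem asks for a smallest set $R\subseteq V$ such that $f(X)\ge r(X)$ for all $X\subseteq V-R$. Ishii and Makino proved that a greedy algorithm solves it with $n$ feasibility checks when $r$ is monotone with respect to a given permutation $\pi$. Without such a permutation, the best bound known to us is $O(n^3)$ checks.

We extend their result to every modulotone function and every permutation. The greedy solution exceeds the optimum by at most $\kappa$, where $\kappa+1$ is the least number of local maxima of $\pi$ on a basic tree. This bound is tight, and $\kappa=0$ in their setting.

We then give Las Vegas algorithms that find an optimal solution with $O((\kappa+1)n\log^5 n)$ expected checks, and with $O(n^{3/2}\log^6 n)$ expected checks when no permutation is given. The algorithms access $f$ and $r$ only through feasibility checks, and they apply to every tree hypergraph.

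## 1. Introduction

Let $V$ be a set of $n$ elements. Let $f:2^V\to\mathbb R$ be posi-modular and $r:2^V\to\mathbb R$ be modulotone, with $f(\emptyset)\ge r(\emptyset)$. We study the following problem:

$$
\begin{array}{ll}
\text{Minimize} & |R|\\
\text{subject to} & f(X)\ge r(X)\ \text{ for all } X\subseteq V-R,\\
& R\subseteq V.
\end{array}\tag{1}
$$

We write $\tau$ for the optimal value. A *feasibility check*, or simply a *check*, decides whether a given set $R$ satisfies the constraints.

Sakashita et al. [8] formulated Problem (1) to unify the undirected source location and external network problems. They proved that its minimal deficient sets are subtrees of a common tree, called a basic tree. An algorithm of van den Heuvel and Johnson [3] therefore solves the problem deterministically with $O(n^3)$ checks. If a basic tree is known, $n$ checks suffice, and such a tree can be computed in polynomial time when $f$ is also submodular [8]. For general posi-modular functions, even minimization requires exponentially many evaluations [6]. We thus measure algorithms by the number of checks, and make no claim about the cost of one check.

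Ishii and Makino [5] considered requirements that are $\pi$-monotone for a permutation $\pi$ of $V$. Their main theorem provides a basic tree on which $\pi$ increases toward the root. Consequently, the greedy algorithm that Tamura et al. [9] gave for source location remains optimal for these requirements, and it needs only $n$ checks.

This leaves two questions. (i) What does the greedy algorithm achieve when $r$ is not $\pi$-monotone? (ii) How many checks are needed when a suitable permutation is unknown or does not exist?

We answer the first question in terms of a parameter $\kappa(\pi)$, the least number of local maxima of $\pi$ on a basic tree, minus one. The greedy solution has size at most $\tau+\kappa(\pi)$, and this is tight (Theorem 3.1). The optimality result of [5] is the case $\kappa(\pi)=0$.

For the second question, our main result is a Las Vegas algorithm that solves every instance of Problem (1) with
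$$O(n^{3/2}\log^6 n)$$
expected checks (Theorem 5.1). It rests on a procedure that takes $k$ disjoint deficient sets and returns either a feasible set of size $k$ or $k+1$ disjoint deficient sets, with $O(n\log^5 n)$ expected checks (Theorem 4.1). The same procedure solves Problem (1) with a near-linear expected number of checks whenever $\tau$ or $\kappa(\pi)$ is polylogarithmic.

Some familiar ideas enter the proofs. Our deletion rule is a form of arc consistency [7], and we repeatedly charge work to the smaller side of a split. Finishing with about $\sqrt n$ single augmentations follows the pattern of Hopcroft and Karp [4].

Section 2 gives definitions and basic tools, and Section 3 analyzes the greedy algorithm. Section 4 presents the augmentation procedure, which Section 5 uses to solve Problem (1). Section 6 contains concluding remarks.

## 2. Preliminaries

### 2.1 Posi-modular Systems

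A function $f$ is *posi-modular* if $f(X)+f(Y)\ge f(X-Y)+f(Y-X)$ for all $X,Y\subseteq V$. A function $r$ is *modulotone* if every nonempty $X$ has an element $v$ such that $r(Y)\ge r(X)$ whenever $v\in Y\subseteq X$. A set $X$ is *deficient* if $f(X)<r(X)$.

A *subtree* of a tree $T$ on $V$ is a nonempty set that induces a connected subgraph. A family of subtrees of $T$ is a *tree hypergraph*, and $T$ is a *basic tree* for it.

**Theorem 2.1** ([8]). *A family of nonempty sets, none containing another, is a tree hypergraph if and only if it is the family of minimal deficient sets for some posi-modular $f$ and modulotone $r$.*

From now on, an *instance* is any tree hypergraph on $V$. We fix a basic tree $T$, which is used only in the analysis. A set is *dependent* if it contains a hyperedge, and *independent* otherwise. One check of $V-A$ decides whether $A$ is dependent. A *circuit* is a minimal dependent set, and a *packing* is a family of disjoint circuits.

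A *transversal of* $U\subseteq V$ is a subset of $U$ that meets every circuit contained in $U$. Let $\tau(U)$ be the minimum size of such a set, so that $\tau=\tau(V)$. For disjoint $U$ and $U'$, we have $\tau(U\cup U')\ge\tau(U)+\tau(U')$.

We use the following classical facts.

- **(T1)** A nonempty intersection of subtrees is a subtree. Subtrees that meet pairwise have a common element (the Helly property).
- **(T2)** A subtree that meets two disjoint subtrees contains the path joining them.
- **(T3)** Every subtree $M$ has an element $z$ such that each component of $M-z$ has at most $|M|/2$ elements.
- **(T4)** Root $T$ arbitrarily, and call the element of a subtree nearest the root its *top*. Every $U\subseteq V$ contains $\tau(U)$ disjoint circuits whose tops form a transversal of $U$.

For (T4), repeatedly take a circuit in $U$ with the deepest top among those containing no previously chosen top. The chosen circuits are disjoint, and their tops meet all circuits in $U$.

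### 2.2 Cores and Searching

For a dependent set $A$, let
$$\operatorname{core}(A)=\{x\in A\mid A-x\text{ is independent}\}.$$
This is the intersection of the circuits in $A$, so it is empty or a subtree. Membership in it takes one check. Passing to a dependent subset of $A$ can only enlarge the core.

**Lemma 2.2.** *If $\operatorname{core}(A)$ is nonempty and disjoint from a subtree $Q$, then $A-Q$ is dependent.*

*Proof.* Otherwise $Q$ and the circuits in $A$ meet pairwise, and (T1) gives an element of $Q\cap\operatorname{core}(A)$. □

To *scan* a list of disjoint sets for a dependent set $A$, we take the sets in order and remove each from $A$ if the remainder is dependent. A set that cannot be removed is *kept*. Binary search finds the next kept set, or completes the scan, with $O(\log n)$ checks. Every circuit in the resulting set meets every kept set. In particular, scanning singletons finds a circuit $X\subseteq A$ with $O(|X|\log n)$ checks.

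In complexity bounds, $\log n$ stands for $\log_2(n+2)$. Let $q=\lceil c\log n\rceil$ for a large constant $c$. "With high probability" means with failure probability at most $(n+2)^{-c'}$, where $c'$ can be made arbitrarily large by the choice of $c$.

**Lemma 2.3.** *Given a dependent set $A$ and a set $M$, we can find a dependent set $A'\subseteq A$ such that, with high probability, at least $9/10$ of $M'=M\cap A'$ lies in $\operatorname{core}(A')$. The number of checks is*
$$O\big((1+\min\{|M'|,|M-M'|\})\log^2 n\big).$$

*Proof.* Scan the elements of $M\cap A$ in random order, and stop early if $q$ consecutive elements are kept. At most $\min\{|M'|,\,q(|M-M'|+1)\}$ elements are kept, which gives the bound on checks.

All kept elements lie in the final core. Suppose that, at some position of the scan, fewer than $9/10$ of the unscanned elements lie in the current core. The dependent set does not change while elements are kept, so the next $q$ elements are all kept with probability at most $(9/10)^q$. A union bound over the positions completes the proof. □

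Two dependent sets are *separated* if every circuit in one is disjoint from every circuit in the other.

**Lemma 2.4.** *Let $F$ be a subtree. For each $x\in F$, let a dependent set $A_x$ be given with $x\notin A_x$ and $\operatorname{core}(A_x)\cap F\ne\emptyset$. With high probability, $O(|F|\log n)$ checks find $x,y\in F$ and separated sets $A\subseteq A_x$ and $A'\subseteq A_y$.*

*Proof.* Write $C_x=\operatorname{core}(A_x)\cap F$, and start with $M=F$. While $M\neq\emptyset$, sample $q$ elements of $M$ and use them to estimate $|C_x\cap M|/|M|$ for every $x\in M$. Choose $x$ with the least estimate, compute $C_x$, and replace $M$ by $M\cap C_x$.

The set $M$ is a subtree, and the element $z$ of (T3) satisfies $|C_z\cap M|\le |M|/2$. With high probability all estimates are within $1/12$, so each round multiplies $|M|$ by at most $2/3$. There are then $O(\log n)$ rounds and $O(|F|\log n)$ checks.

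The computed subtrees have empty intersection, so two of them, $C_x$ and $C_y$, are disjoint. By Lemma 2.2, $A_x-C_y$ is dependent. Remove elements of $F$ from this set one at a time whenever it stays dependent, and call the result $A$. Then $Q=A\cap F$ equals $\operatorname{core}(A)\cap F$, and it is a subtree disjoint from $\operatorname{core}(A_y)$. Hence $A'=A_y-Q$ is dependent.

A circuit in $A$ and a circuit in $A'$ both meet $F$ but share no element of $F$. They are disjoint by (T1). □

## 3. Modulotone Functions without $\pi$-Monotonicity

Let $\pi:V\to\{1,\dots,n\}$ be any permutation. The greedy algorithm of [5, 9] starts with $R=V$, takes the elements $v$ in increasing order of $\pi$, and deletes $v$ whenever $R-v$ is feasible.

A *local maximum* of $\pi$ on a tree is an element with no neighbor of larger value. Let $\kappa(\pi)+1$ be the least number of local maxima over all basic trees. In these terms, Theorem 3.2 of [5] states that $\kappa(\pi)=0$ if $r$ is $\pi$-monotone.

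**Theorem 3.1.** *For every instance and every permutation $\pi$, the greedy solution $R$ satisfies $|R|\le\tau+\kappa(\pi)$. Moreover, a packing of size at least $|R|-\kappa(\pi)$ can be found deterministically in polynomial time with $O((\kappa(\pi)+1)n\log n)$ checks.*

The inequality is tight for every value $k$ of $\kappa(\pi)$. Take the edges of a star with $k+1$ leaves as circuits, and let the center come first. Then $\tau=1$, while $R$ consists of all the leaves. This instance arises from Problem (1) by Theorem 2.1.

We prepare one lemma. Call a subtree *monotone* if it can be rooted so that $\pi$ increases from each child to its parent.

**Lemma 3.2.** *Let $V$ be partitioned into $k+1$ monotone subtrees, and let $R\subseteq V$. For each $v\in R$, let $W_v$ be a subtree with $W_v\cap R=\{v\}$ on which $\pi$ is maximized at $v$. Then the sets $W_v$ become pairwise disjoint after at most $k$ of them are dropped.*

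*Proof.* If two subtrees of a monotone piece meet, then one contains the top of the other, and the top is the element of largest value. Hence, for distinct $u,v\in R$ in the same piece, $W_u$ and $W_v$ share no element of that piece. By (T1) they are disjoint. This settles $k=0$.

For $k\ge1$, choose a piece $V_0$ joined to the rest of $T$ by a single edge $ab$, with $a\in V_0$. Let
$$Q=\{a\}\cup\bigcup_{u\in R-V_0}(W_u\cap V_0).$$
Every nonempty term of the union contains $a$. Thus $Q$ is a subtree, and either $Q=\{a\}$ or $Q\cap R=\emptyset$. In both cases, a set $W_v$ with $v\in V_0$ that meets $Q$ contains the top of $Q$. There is at most one such set, and we drop it.

The other sets $W_v$ with $v\in V_0$ lie in $V_0-Q$, so they are disjoint from all remaining sets. Apply induction to the sets $W_u-V_0$ for $u\in R-V_0$. Two of these that are disjoint outside $V_0$ are disjoint altogether, since any $W_u$ entering $V_0$ contains $b$. □

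*Proof of Theorem 3.1.* Take a basic tree with $\kappa(\pi)+1$ local maxima, and link every other element to one neighbor of larger value. This partitions $V$ into $\kappa(\pi)+1$ monotone subtrees.

For each $v\in R$, the greedy rule yields a circuit $W_v$ with
$$v\in W_v\subseteq\{v\}\cup\{u\notin R\mid\pi(u)<\pi(v)\}.$$
By Lemma 3.2, at least $|R|-\kappa(\pi)$ of these circuits are disjoint, so $|R|-\kappa(\pi)\le\tau$.

The circuits have total size at most $(\kappa(\pi)+1)n$, so scanning finds them within the stated number of checks. Their intersection graph is chordal [2], and a maximum independent set of a chordal graph can be found in polynomial time [1]. □

## 4. Augmenting a Packing

**Theorem 4.1.** *Given $k$ disjoint dependent sets of any instance, a Las Vegas algorithm returns either a transversal of $V$ of size $k$ or a packing of size $k+1$. It uses $O(n\log^5 n)$ expected checks and expected polynomial time.*

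We can apply the theorem repeatedly, starting from the empty packing or from the packing of Theorem 3.1.

**Corollary 4.2.** *Problem (1) can be solved with $O((\tau+1)n\log^5 n)$ expected checks. Given any permutation $\pi$, it can also be solved with $O((\kappa(\pi)+1)n\log^5 n)$ expected checks. Neither $\tau$ nor $\kappa(\pi)$ need be known.*

The case $k=0$ of the theorem is immediate, so let $k\ge1$. We first shrink the given sets to circuits $W_1,\dots,W_k$, called *blocks*.

The algorithm chooses one element from each block. If the chosen elements miss a circuit, one of the choices is revised. Subsection 4.1 identifies elements that can be excluded permanently. Subsection 4.2 decides which block must revise its choice, and Subsection 4.3 describes how that block does so.

### 4.1 Dead Elements

We maintain a set $D$ of *dead* elements, initially $V-\bigcup_iW_i$. The elements of $F_i=W_i-D$ are *live*. A live element of $W_i$ is *useless* if it lies outside $\operatorname{core}(W_i\cup D)$. Only useless elements are added to $D$, and we then say that they are *killed*.

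**Lemma 4.3.** *If $D$ becomes dependent, then $O(n\log n)$ checks find a packing of size $k+1$.*

*Proof.* List the dead elements as $x_1,\dots,x_e$, with the initial ones first and the others in order of killing. Put
$$D_t=\{x_1,\dots,x_t\},\qquad C_i^t=\operatorname{core}(W_i\cup D_t)\subseteq W_i.$$
These cores decrease with $t$, and $x_{t+1}\notin C_i^t$. Hence
$$C_i^t\cap D_{t+1}=\emptyset\qquad(0\le t<e).\tag{2}$$
We have $C_i^0=W_i$. We also have $C_i^e=\emptyset$, since this core lies in the dependent set $D_e$ and avoids it by (2). All cores for one value of $t$ can be computed with $n$ checks. Binary search therefore finds $t$ and $h$ such that every $C_i^t$ is nonempty and $C_h^{t+1}$ is empty.

Every circuit in $W_h\cup D_{t+1}$ contains $C_h^t$ or $x_{t+1}$. If all of them met $C_h^t$, then (T1) would make $C_h^{t+1}$ nonempty. So we can find a circuit
$$Y_0\subseteq(W_h\cup D_{t+1})-C_h^t.$$
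By (2), $Y_0$ avoids every $C_i^t$. Give it index $t$.

We generate further circuits recursively. Each new circuit other than $Y_0$ *replaces* a block. We maintain that a circuit of index $u$ avoids $C_i^u$ for every block $W_i$ that it does not replace.

Let $Y$ have index $u$, and let $W_i$ be a block that $Y$ meets and does not replace. Then $u\ge1$, because $C_i^0=W_i$. By Lemma 2.2, we can find a circuit
$$Y'\subseteq(W_i\cup D_u)-Y.$$
Make $Y'$ a child of $Y$ that replaces $W_i$, and give it index $u-1$. The invariant holds by (2). Since $Y'$ contains $C_i^u$, it meets $W_i$.

It remains to show that the generated circuits are disjoint. By (T2), $W_i$ contains the path from $Y$ to $Y'$. The blocks are disjoint, so the children of a circuit and its parent lie in pairwise different components of $T$ with that circuit deleted. By induction from the leaves, all descendants of $Y'$ lie in the component of $T-Y$ containing $Y'$. This proves disjointness, and also shows that finding all the circuits takes $O(n\log n)$ checks.

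Every block met by a new circuit is replaced, while $Y_0$ replaces none. The new circuits and the untouched blocks thus form a packing of size at least $k+1$. □

### 4.2 Clusters and Sessions

We maintain a laminar family of subtrees, called *clusters*. Initially it consists of $V$, the blocks, and the singletons outside the blocks. In this subsection, parents and children refer to inclusion among clusters.

The family changes only by *grouping*. For a cluster $K$ with $d$ children, a grouping adds a subtree $N$ that is the union of $p+1$ of these children, where
$$1\le p\le(d-1)/2.\tag{3}$$

The *rank* of a cluster $L$ is $\lfloor\log_2|L|\rfloor$. Every cluster whose parent has larger rank owns one *session*. Informally, a session is the hypothesis that the heavier siblings of its owner all lie in one direction in $T$.

Sessions change at a grouping as follows.

- If a grouped child has the same rank as $N$, its session, if any, passes to $N$. There is at most one such child.
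- The sessions of the other grouped children *end*.
- Each cluster that should now own a session and has none receives a new one.

Let $L(\sigma)$ be the current owner of a session $\sigma$, and let $K(\sigma)$ be the parent of this owner. During the session, $L(\sigma)$ can only grow, while its rank $\rho(\sigma)$ and the set $K(\sigma)$ stay fixed.

**Lemma 4.4.** *Each element lies in the owners of $O(\log n)$ sessions at any time, and of $O(\log^2 n)$ sessions during the whole run. The sum of $p$ over all groupings is $O(n\log n)$.*

*Proof.* A grouping splits the number $d-1$ into $p$ for $N$ and $d-1-p$ for $K$, and $p$ is the smaller part. Charging the smaller part gives the last assertion.

For a fixed element and rank, there is at most one session at a time. When it ends, its owner receives a new session with parent $N$. By (3), the number of children of the parent, minus one, is then at least halved. This number never increases, so there are $O(\log n)$ sessions for each element and rank. □

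A *report* of a session $\sigma$ is a tuple $(A,W,K,P)$ with the following properties. The set $A$ is dependent, and $W\subseteq L(\sigma)$ is a block. The sets $K$ and $P$ are clusters with $W\cup P\subseteq K$ and $W\cap P=\emptyset$. Every circuit in $A$ meets both $W$ and $P$.

We say that a report $(A^*,W^*,K^*,P^*)$ *enters $K$ through $P$* if
$$W^*\subseteq K\subsetneq K^*\quad\text{and}\quad(A^*\cup P^*)\cap K\subseteq P.$$
We require every report $(A,W,K,P)$ of $\sigma$ to be of one of two types.

- It is *primary* if $K=K(\sigma)$ and $|L(\sigma)\cup P|\ge2^{\rho(\sigma)+1}$.
- It is *secondary* if $K\subseteq L(\sigma)$ and it carries a *predecessor*, which is a report of $\sigma$ entering $K$ through $P$.

These properties survive the growth of $L(\sigma)$ and the replacement of $A$ by a dependent subset.

The algorithm may declare that $\sigma$ *overrules* $\sigma'$. It does so only if $K(\sigma')\subseteq L(\sigma)$, and it then stores as *evidence* a report of $\sigma$ that enters $K(\sigma')$ through $L(\sigma')$. The declaration stands while both sessions last.

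A session is *active* if it has not ended and no active session overrules it. This is well defined, because an overruling session has larger rank.

**Creating a report.** Suppose that $\operatorname{core}(A)$ meets two blocks $W$ and $W'$. Let $K$ be the smallest cluster containing both. Let $L\supseteq W$ and $L'\supseteq W'$ be children of $K$, named so that $|L|\le|L'|$. Since $|K|\ge2|L|$, the cluster $L$ owns a session $\sigma'$.

- If $\sigma'$ is active, create the primary report $(A,W,K,L')$ of $\sigma'$.
- Otherwise, choose an active session $\sigma$ that overrules $\sigma'$. Create the secondary report $(A,W',K,L)$ of $\sigma$, with the stored evidence as its predecessor.

In either case the new report belongs to an active session.

A *conflict* is a pair of reports of active sessions that have the same block and whose dependent sets are separated. The owners of the two sessions are nested, since both contain the block.

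**Lemma 4.5.** *Let a conflict belong to sessions $\sigma$ and $\sigma'$ with $L(\sigma')\subseteq L(\sigma)$, where possibly $\sigma=\sigma'$. Using at most one grouping, we can either end $\sigma'$ or, with $\sigma\ne\sigma'$, declare that $\sigma$ overrules $\sigma'$. This takes $O((p+1)\log n)$ checks, where $p=0$ if no grouping is made.*

*Proof.* Put $L=L(\sigma')$ and $K=K(\sigma')$, and let $W$ be the common block. Write one of the two reports as $(A_0,W^0,K_0,P_0)$, where $W^0=W$. As long as $K_j\subseteq L$, the $j$th report is secondary, and we pass to its predecessor $(A_{j+1},W^{j+1},K_{j+1},P_{j+1})$.

The sets $K_j$ strictly increase, so the process stops. The last report has its block in $L$, and it satisfies $K_j\supseteq K$ by laminarity. Do the same with the other report of the conflict.

We claim that the dependent sets of the two last reports are separated. Let $Q$ be the component of $T-W$ containing $P_0$. We show by induction that, for $j\ge1$, the set $P_j$ and every circuit $Y\subseteq A_j$ lie in $Q$. The subtree $Y\cup P_j$ meets $K_{j-1}$, because $Y$ meets $W^j$. Its intersection with $K_{j-1}$ lies in $P_{j-1}\subseteq Q$. Since $W\subseteq K_{j-1}$, this subtree avoids $W$ and meets $Q$, so it lies in $Q$.

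Define $Q'$ in the same way for the other report. Every circuit in $A_0$ contains the edge joining $W$ to $Q$, and the corresponding statement holds for $Q'$. The initial sets are separated. Hence $Q\ne Q'$, and the circuits of each initial set avoid the component belonging to the other. The claim follows.

Now scan the children of $K$ other than $L$, once for each of the two last reports. Alternate between the scans, finding one kept child at a time, and stop as soon as one scan is complete. Circuits of both reports meet $L$, so by (T2) no child is kept in both scans. If the completed scan has kept $p$ children, then the other has kept at least $p$. Thus $p\le(d-1)/2$, where $d$ is the number of children of $K$.

Let $(A,\widehat W,\widehat K,P)$ be the report whose scan is complete, with $A$ the set left by the scan. Let $N$ be the union of $L$ and the $p$ kept children. Then $A\cap K\subseteq N$. For a circuit $Y\subseteq A$, the subtree $Y\cap K$ meets all $p+1$ of these children, so $N$ is a subtree. If $p\ge1$, we group them.

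The cluster $P$ avoids $\widehat W\subseteq K$. Hence it is either disjoint from $K$ or contained in a child of $K$, and in the latter case $Y$ meets that child. Therefore
$$(A\cup P)\cap K\subseteq N.\tag{4}$$

(Case 1) The report belongs to $\sigma'$. It is primary, because $\widehat K\not\subseteq L$. By (4) we have $N\supseteq L\cup P$, so $N$ has larger rank than $L$. The grouping ends $\sigma'$.

(Case 2) The report belongs to $\sigma\ne\sigma'$. Then $K\subseteq L(\sigma)$. If $N$ has larger rank than $L$, the grouping ends $\sigma'$. Otherwise $N$ now owns $\sigma'$, and we need evidence entering $K$ through $N$. If $\widehat K\supsetneq K$, the report itself is such evidence by (4). If $\widehat K=K$, the report is secondary, and its predecessor is such evidence because $P\subseteq N$. □

### 4.3 Choosing Elements in the Blocks

For each session $\sigma$ and block $W_i\subseteq L(\sigma)$, we keep a stack of reports, initially empty. Each report on the stack has a *window*, which is a subset of $W_i$. The *current window* is the intersection of $F_i$ with the window of the last report, or $F_i$ if the stack is empty. An element of $F_i$ is *available* if it lies in the current window for every active session whose owner contains $W_i$.

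Each stack is divided into consecutive *phases*, and each phase has a *base* $B\subseteq W_i$. When a report $(A,W_i,K,P)$ is created, we will know a live element $y\in W_i\cap\operatorname{core}(A)$. We *file* the report on the stack of its session and block as follows.

1. Apply Lemma 2.3 to $A$ and the current window $M$. Replace $A$ by $A'$, and push the report with window $M'=M\cap A'$.
2. If a last phase exists and its base $B$ satisfies $|M'|>\frac34|B|$, add the report to that phase.
3. Otherwise, open a new phase with this report. Its base is $M'$ if $M'\ne\emptyset$, and $\{y\}$ if $M'=\emptyset$.

The algorithm never files a report on a stack whose current window is empty. Hence the base sizes along a stack decrease by a factor of at least $4/3$, except possibly for a last base of size one. A stack therefore has $O(\log n)$ phases.

Since $\frac9{10}\cdot\frac34>\frac23$, the following holds whenever the applications of Lemma 2.3 succeed:
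$$|\operatorname{core}(A)\cap B|>\tfrac23|B|\quad\text{for every report }(A,\dots)\text{ in a phase with base }B.\tag{5}$$

If $W_i$ has no available element, we call the following procedure.

**Procedure REPAIR$(i)$**

1. Take the bases in the stacks of active sessions for $W_i$, in nondecreasing order of size. For each base, test its live elements and kill the useless ones. If more than half of the base is then dead, pop its phase and all later phases of that stack, and return.
2. If no phase was popped, kill all useless elements of $F_i$. Find a conflict by Lemma 4.6 below, and apply Lemma 4.5.

**Lemma 4.6.** *Suppose that $F_i\neq\emptyset$ when REPAIR$(i)$ is called, that (5) holds, and that Step 2 is reached. Then, with high probability, $O(|W_i|\log n)$ checks find a conflict with block $W_i$.*

*Proof.* Killing elements of $W_i$ does not change $W_i\cup D$. Thus, after the killing in Step 2, we have $F_i=\operatorname{core}(W_i\cup D)$, and at least half of every base examined in Step 1 lies in $F_i$. At least one base was examined, since otherwise a live element would have been available. Hence $F_i$ is a subtree. By (5), it meets the core of every report in these stacks.

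Each $x\in F_i$ is missing from some window in one of these stacks. Take the first such report of that stack, and let $A_x$ be its dependent set. The element $x$ lay in the current window when this report was filed, so $x\notin A_x$. Lemma 2.4, applied to $F_i$ and the sets $A_x$, gives a conflict. □

**Algorithm 1** AUGMENT

**Require:** Disjoint circuits $W_1,\dots,W_k$, with $k\ge1$.
**Ensure:** A transversal of size $k$ or a packing of size $k+1$.

Initialize $D$, the clusters and the sessions, and repeat the following steps.

1. If $D$ is dependent, output the packing of Lemma 4.3 and stop.
2. If some $W_i$ has no available element, call REPAIR$(i)$ and return to Step 1.
3. Choose an available element $a_i$ in each block, and let $A=V-\{a_1,\dots,a_k\}$. If $A$ is independent, output $\{a_1,\dots,a_k\}$ and stop.
4. Scan the live elements for $A$ until one is kept. Let $W_i$ be its block.
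5. If $A\cap(W_i\cup D)$ is dependent, kill $a_i$ and return to Step 1.
6. Scan the live elements outside $W_i$ until one is kept. Now $\operatorname{core}(A)$ contains live elements of two blocks. Create a report and file it.

*Proof of Theorem 4.1.* The scan in Step 4 keeps an element because $D$ is independent. The scan in Step 6 keeps one because the set tested in Step 5 is independent. The element killed in Step 5 is useless, since $a_i\notin A$. Every output is therefore correct.

Each iteration that does not stop kills an element, files a report, pops a phase, or resolves a conflict. Apart from filing, REPAIR and the final use of Lemma 4.3, an iteration takes $O(\log n)$ checks. At most $n$ elements are killed. We bound the remaining work, assuming for now that Lemmas 2.3 and 2.4 always succeed.

*Total size of the bases.* Fix a stack for $W_i$. When a phase with base $B$ is popped together with the later phases, their bases have total size at most $5|B|$. Charge this to the more than $|B|/2$ dead elements of $B$.

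A base consists of live elements when it is formed. An element is thus charged only for phases that were on the stack when it died, and there are $O(\log n)$ of these. The bases that are never popped have total size at most $5|W_i|$. So all bases ever formed on this stack have total size $O(|W_i|\log n)$. By Lemma 4.4, the total over all stacks is
$$O(n\log^3 n).\tag{6}$$

*Filing and popping.* The first report of a phase with base $B$ costs $O(|B|\log^2 n)$ checks. For the later reports of the phase, the sets $M-M'$ are disjoint subsets of $B$. Each is nonempty, since it contains the element chosen for the block in Step 3. By Lemma 2.3, the whole phase costs $O(|B|\log^2 n)$ checks.

A call of REPAIR that returns at a base $B$ has examined only bases of size at most $|B|$, in $O(\log n)$ stacks. Since base sizes decrease geometrically, it costs $O(|B|\log n)$ checks. By (6), filing and popping cost $O(n\log^5 n)$ checks in total.

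*Conflicts.* Charge each conflict to the session $\sigma'$ of Lemma 4.5. Finding the conflict, including Step 1 of REPAIR, costs
$$O(|W_i|\log n)=O(2^{\rho(\sigma')}\log n)$$
checks. Once $\sigma$ overrules $\sigma'$, the two are never active together again. The owner of every such $\sigma$ contains the first owner of $\sigma'$. By Lemma 4.4, the session $\sigma'$ is therefore charged $O(\log^2 n)$ times.

The same lemma gives $\sum_{\sigma'}2^{\rho(\sigma')}=O(n\log^2 n)$ and bounds the sum of the numbers $p$ by $O(n\log n)$. Hence conflicts also cost $O(n\log^5 n)$ checks in total.

There are polynomially many applications of Lemmas 2.3 and 2.4, so they all succeed with probability at least $1/2$. We restart whenever a search for a conflict fails or the bound on checks is exceeded. The expected number of runs is at most two, and all other work is polynomial. □

## 5. Algorithm for Problem (1)

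**Theorem 5.1.** *For every tree hypergraph on $n$ elements given by feasibility checks, a Las Vegas algorithm finds a minimum transversal and a packing of the same size with $O(n^{3/2}\log^6 n)$ expected checks and expected polynomial time. In particular, this holds for Problem (1) with any posi-modular $f$ and any modulotone $r$.*

We will construct a packing of size at least $\tau-O(\sqrt n\log n)$ and then apply Theorem 4.1. Along the way, we restrict instances to subtrees and add known subtrees as new hyperedges. Both operations give tree hypergraphs, and a check for the new instance costs at most one check for the old one.

An element is *essential in* $U$ if it belongs to some minimum transversal of $U$. Two lemmas precede the proof.

**Lemma 5.2.** *For sufficiently large $n$, we can partition $V$ into subtrees, called heads and parts, with $O(n^{3/2}\log^5 n)$ expected checks, so that the following hold.*

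*(i) There are $O(\sqrt n\log n)$ heads, each of size at most $0.9n$.*

*(ii) Each part has size at most $\sqrt n$, and we know a maximum packing in it and its essential elements.*

*(iii) If $U$ is a union of parts, then $\tau(U)$ is the sum of $\tau(K)$ over these parts $K$. An element of $U$ is essential in $U$ if and only if it is essential in its part.*

*Proof.* Start with singleton parts, no heads, and an auxiliary subtree $C=V$. Let $U$ denote the union of the current parts. For each part we store a minimum transversal and a maximum packing.

A *sample* contains each element of $V$ independently with probability $n^{-1/2}$. A *proposal* is a union $R$ of minimum transversals, one for each part. To test it, draw $q$ samples $B$ and check $U-R-B$ for each. If all these sets are independent, the proposal is *accepted*.

Otherwise, find a circuit $X$ in one of them. It meets at least two parts, and the union $Z$ of the parts that it meets is a subtree. We proceed as follows.

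- (a) If $|Z|\le\sqrt n$, merge these parts into one. Solve it by applying Theorem 4.1 repeatedly, starting from the union of their packings.
- (b) If $\sqrt n<|Z|\le0.9n$, remove these parts and make $Z$ a head.
- (c) If $|X|>0.9n$, replace $C$ by $C\cap X$. If now $|C|\le0.9n$, then $C$ is a subtree of size between $0.8n$ and $0.9n$.
- (d) If $|X|\le0.9n<|Z|$, add parts met by $X$ to $X$, one at a time, until its size is at least $0.1n$. This gives a subtree of size between $0.1n$ and $0.9n$.

If (c) or (d) produces such a subtree, begin again with it as the only head, singleton parts elsewhere, and $C=V$. Then $|U|\le0.9n$, so (c) and (d) cannot recur.

*Stage 1.* Propose the union of the stored transversals until a proposal $R_0$ is accepted. Let $B_0$ be one of the samples in its test.

*Stage 2.* From now on, a set $Z$ merged in (a) becomes a head if $\tau(Z)$ exceeds the sum of the values of its constituent parts. This rule ensures that
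$$|R\cap K|=\tau(K)\quad\text{for every accepted proposal }R\text{ and current part }K.\tag{7}$$
Each head created by the rule has $\tau(Z)>|R_0\cap Z|$, and so it meets $B_0$.

While some part $K$ has an unlabeled element $z$, add the hyperedge $\{z\}$ temporarily to the instance on $K$, and apply Theorem 4.1 to the stored packing.

- If a larger packing is returned, then $z$ is not essential in $K$, and we label it *negative*. It remains inessential in later parts, because their values are additive.
- Otherwise, we obtain a minimum transversal of $K$ containing $z$. We propose it together with the stored transversals of the other parts. If the proposal is accepted, we label $z$ *positive*.

*Stage 3.* Draw $q$ fresh samples, and turn every part that meets one of them into a head. Then verify that every accepted proposal meets all circuits in the final set $U$.

We abort and repeat the entire construction if this verification fails. We also do so if any sample has more than $2\sqrt n$ elements, or has fewer than $\sqrt n/2$ elements in the current set $C$.

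Since $X$ avoids its sample, each occurrence of (c) removes at least $\sqrt n/2$ elements from $C$. Thus (c) occurs $O(\sqrt n)$ times. Cases (a) and (b) reduce the number of parts, so one attempt makes $O(n)$ tests. By Chernoff bounds, all its samples satisfy the size conditions with high probability.

Consider a proposal $R$, and let $\theta$ be the probability that $U-R-B$ is independent for one sample $B$. If $\theta<1/2$, then $R$ is accepted with probability at most $2^{-q}$. If $\theta\ge1/2$, then it fails the verification in Stage 3 with probability at most $2^{-q}$, because $U$ only shrinks. An attempt therefore succeeds with probability at least $1/2$.

After a successful attempt, (7) shows that every accepted proposal restricts to a minimum transversal of every union of parts. Hence the values are additive, and the positive elements are exactly the essential ones. This proves (ii) and (iii). The number of heads is at most $1+\sqrt n+2\sqrt n+2q\sqrt n$, which proves (i).

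Finally, an attempt applies Theorem 4.1 only $O(n)$ times, each time on at most $\sqrt n$ elements. Indeed, each application increases the total size of the stored packings, finishes a merge, assigns a negative label, or precedes a test. Finding the circuits $X$ takes $O(n^{3/2}\log n)$ checks in total. □

**Lemma 5.3.** *Let $Z$ be a head and $U$ a union of parts from Lemma 5.2. By solving one instance on $Z$, we can find a subtree $G$, consisting of $Z$ and some parts in $U$, together with a maximum packing in $G$, such that*
$$\tau(Z\cup U)=\tau(G)+\tau(U-G).$$
*A check for the instance on $Z$ costs one original check. The remaining work takes $O(|G|\log^5 n)$ expected checks.*

*Proof.* Let $N$ be the set of inessential elements of $U$. It is independent, since it avoids a transversal of $U$. Define an instance on $Z$ by calling $A\subseteq Z$ dependent when $A\cup N$ is dependent. Its hyperedges are the subtrees $X\cap Z$ for the original circuits $X\subseteq Z\cup N$. Let $t$ be its optimal value.

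We first show that
$$\tau(Z\cup U)\le t+\tau(U).\tag{8}$$
Root $T$ in $Z$, and take the circuits in $U$ given by (T4). Their tops form a minimum transversal $R$ of $U$, and every essential element lies in one of these circuits. A subtree that meets both $Z$ and one of these circuits contains the top of that circuit. Hence every circuit in $Z\cup U$ missed by $R$ lies in $Z\cup N$. This proves (8).

Now take $t$ disjoint circuits $W$ of the instance on $Z$, and find an original circuit $X_W\subseteq W\cup N$ for each. These circuits meet $Z$ in disjoint nonempty sets. They are disjoint by (T1), and by (T2) no part meets two of them. Let $G$ be the union of $Z$ and all parts that they meet. It is a subtree.

Suppose that a part $K$ meets $X_W$. The subtree $X_W\cap K$ contains no essential element of $K$, so adding it as a hyperedge raises the optimal value on $K$. One application of Theorem 4.1 then gives $\tau(K)+1$ disjoint circuits. One of them must be $X_W\cap K$, and the others are original circuits in $K-X_W$.

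Together with the sets $X_W$, these circuits form a packing in $G$ of size $t+\tau(U\cap G)$. By Lemma 5.2(iii),
$$t+\tau(U)\le\tau(G)+\tau(U-G)\le\tau(Z\cup U).$$
By (8), equality holds throughout, and the packing is maximum in $G$. The circuits $X_W$ are disjoint subsets of $G$, and so are the parts treated. This gives the bound on checks. □

**Algorithm 2** SOLVE

**Require:** A tree hypergraph on $V$, given by feasibility checks.
**Ensure:** A minimum transversal and a maximum packing.

1. If $n$ is below a fixed constant, apply Theorem 4.1 repeatedly from the empty packing, output the result, and stop.
2. Compute heads $Z_1,\dots,Z_m$ and parts by Lemma 5.2. Let $U_0$ be the union of the parts.
3. For $i=1,\dots,m$, apply Lemma 5.3 to $Z_i$ and $U_{i-1}$, solving the instance on $Z_i$ recursively. Let $G_i$ be the resulting subtree, and put $U_i=U_{i-1}-G_i$.
4. Let $\mathcal P$ be the union of the packings in $G_1,\dots,G_m$ and in the parts of $U_m$.
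5. Starting from $\mathcal P$, apply Theorem 4.1 until it returns a transversal. Output this transversal and the last packing.

*Proof of Theorem 5.1.* The output consists of a transversal and a packing of equal size, so both are optimal. We claim that
$$\tau\le|\mathcal P|+3m.\tag{9}$$
For $m=0$, this follows from Lemma 5.2(iii).

Let $m\ge1$, and write $U=U_m$. Lemma 5.3 gives $\tau(G_i\cup U_i)=\tau(G_i)+\tau(U_i)$. The left side is at least $\tau(G_i\cup U)+\tau(U_i-U)$, and $\tau$ is additive over parts. Hence
$$\tau(G_i\cup U)\le\tau(G_i)+\tau(U).\tag{10}$$

Delete $m-1$ edges of $T$ so as to split it into subtrees $V_1,\dots,V_m$ with $G_i\subseteq V_i$. Let $d_i$ be the number of deleted edges incident with $V_i$. A circuit meeting both $V_i$ and its complement contains one of these $d_i$ edges, so
$$\tau(U)\le\tau(U\cap V_i)+\tau(U-V_i)+d_i.$$
Also, $\tau(V_i)+\tau(U-V_i)\le\tau(G_i\cup U)$. Combining these two inequalities with (10), we obtain
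$$\tau(V_i)\le\tau(G_i)+\tau(U\cap V_i)+d_i.$$
One endpoint of each deleted edge suffices to meet all circuits that lie in no single $V_i$. Therefore
$$\tau\le\sum_i\tau(V_i)+m-1\le\sum_i\tau(G_i)+\tau(U)+3(m-1),$$
which proves (9).

Step 5 thus applies Theorem 4.1 only $O(\sqrt n\log n)$ times. Apart from the recursive calls, the algorithm uses $O(n^{3/2}\log^6 n)$ expected checks. The heads are disjoint and have size at most $0.9n$, so
$$\sum_i|Z_i|^{3/2}\le\sqrt{0.9}\;n^{3/2}.$$
A check in a recursive instance costs one original check. The bounds for successive levels of the recursion therefore decrease geometrically, and the total is $O(n^{3/2}\log^6 n)$. □

## 6. Concluding Remarks

We have shown that the greedy algorithm for Problem (1) has additive error at most $\kappa(\pi)$ for every permutation $\pi$, and that $O(n^{3/2}\log^6 n)$ expected checks suffice for an optimal solution with no monotonicity assumption. Running the algorithms of Corollary 4.2 and Theorem 5.1 alternately gives the combined bound
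$$O\big(n\log^5 n\cdot\min\{\kappa(\pi)+1,\ \tau+1,\ \sqrt n\log n\}\big)$$
on the expected number of checks.

Any Las Vegas algorithm needs $\Omega(n)$ expected checks in the worst case, since instances whose circuits are singletons have $2^n$ different unique solutions. We do not know whether a near-linear number of checks always suffices. Our exact algorithms use randomness in Lemmas 2.3, 2.4 and 5.2, and we leave open whether their bounds can be attained deterministically.
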